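\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\Pt{\widetilde{\mathbb P}}
\newcommand\Lc{\mathcal L}
\newcommand\Bc{\mathcal B}
\newcommand\Ec{\mathcal E}
\newcommand\Gc{\mathcal G}
\newcommand\Sc{\mathcal S}
\newcommand\Ac{\mathcal A}

\title[Two-Choice Incentives with Finitely Many Stations]{Two-Choice Incentives in Homogeneous Bike-Sharing Systems with Finitely Many Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bike station is problematic when it is empty or full. For a homogeneous Markov model with stations of capacity $K$, Fricker and Gast showed that returning bikes to the less loaded of two random stations brings the proportion of problematic stations below $4\sqrt K2^{-K/2}$, at the mean-field fixed point and for a range of fleet sizes. We bound this proportion from above and below for the stochastic system itself, with any number $N\ge3$ of stations and any fraction $r>0$ of returns following the rule. The constants depend only on $r$ and on the product of the arrival rate and the mean trip time. For $r=1$, the minimum over the fleet size is of order $\min(K,\log N)e^{-\gamma K}$, where $1/\gamma=1/\log(2+\frac1{N-1})+1/\log(N+1)$. For $r<1$, it is of order $e^{-\gamma K}$, with another explicit $\gamma>0$. We give fleet sizes that achieve these orders. At the mean-field fixed point with $r=1$, the minimum is of order $K2^{-K}$.
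\end{abstract}

\section{Introduction}

A bike-sharing system fails a user in two ways: she finds no bike where her trip starts, or no free spot where it ends. Both happen even when the demand is balanced, because the load of a station fluctuates. An operator can damp these fluctuations by asking riders to name two destinations and to use the less loaded one. The questions are then how much is gained and how many bikes should be deployed.

Fricker and Gast \cite{FG} address these questions for $N$ identical stations of capacity $K$, with arrival rate $\lambda$, mean trip time $1/\mu$ and $s$ bikes per station. They first let $N$ tend to infinity. Without incentives, the best proportion of problematic stations is $2/(K+1)$. When everybody follows the two-choice rule, their Theorem~2 bounds this proportion, at the fixed point of the limiting ODE, by
\begin{equation}\label{eq:FG}
4\sqrt K\,2^{-K/2}\qquad\text{for }K/2\le s-\lambda/\mu\le K-\log_2K-3 .
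\end{equation}
The effect of partial compliance is evaluated numerically, and the convergence of the stationary law to the fixed point is left open. Fricker and Servel \cite{FS} extend the fixed-point analysis to clusters of stations and add estimates outside the range in \eqref{eq:FG}. They state the convergence of the stationary law, but place its proof outside their scope. Tao and Pender \cite{TP} study the mean-field limit of another choice model. None of these results gives the size of an exponentially small probability in a system with a given number of stations.

Finite systems are better understood in load balancing, where the rule originates \cite{ABKU,VDK,Mi}. Luczak and McDiarmid \cite{LM} locate the longest queue of the supermarket model. Peres, Talwar and Wieder \cite{PTW} use exponential potentials to analyze the allocation process in which only a fraction of the balls have two choices. Berenbrink et al.\ \cite{BFKN} add deletions from random non-empty bins, and obtain a logarithmic discrepancy and a doubly logarithmic overload. For a fixed number of queues, see \cite{FM,PV} for the tail asymptotics and large deviations of shortest-queue routing. These works concern queues or bins without a capacity limit and without a pool of bikes in transit.

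\smallskip
\textbf{Contributions} -- We estimate the stationary proportion of problematic stations in the model of \cite{FG} for every $N\ge3$, every $K$, every fraction $r\in(0,1]$ of compliant returns and every $s\in[\lambda/\mu,K+\lambda/\mu]$ (Theorem~\ref{th:main}). Outside this range, the proportion is bounded away from zero. The upper and lower bounds match up to a constant factor and, when $r=1$, a bounded shift of $K-s$. All constants depend on $r$ and $\lambda/\mu$ only. Unlike the constant in \eqref{eq:FG}, they are not made explicit.

We deduce the best performance up to a constant factor, together with a fleet size that achieves it (Theorem~\ref{th:opt}). It is exponentially small in $K$ for every $r>0$, with an exponent that depends on $N$. We also prove that the stationary law concentrates at the fixed point, so that the estimates pass to the limit (Theorem~\ref{th:mf}). For $r=1$, the best value at the fixed point is of order $K2^{-K}$, which is the order of the square of \eqref{eq:FG}.

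The main tool is a Lyapunov function with one term for each partial sum of the sorted loads. Exponential potentials are classical in this area \cite{PTW}. Here each term has its own exponent, which can be taken arbitrarily close to the critical one, and a concave correction deals with ties uniformly in $N$. For $r=1$ we also use the layered induction of \cite{ABKU}, in a stationary form in the spirit of \cite{LM}.

\smallskip
\textbf{Organization of the Paper} -- Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:profile} controls the sorted loads. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:opt} treats fleet sizing and the mean-field limit, and Section~\ref{sec:concl} summarizes the results.

\section{System Model and Main Result}\label{sec:model}

\subsection{Main Notation List}~

\begin{tabular}{@{}p{1.9cm}l@{}}
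$N$, $K$ & Number of stations ($N\ge3$) and their capacity ($K\ge1$).\\
$s$ & Fleet size divided by $N$.\\
$a$ & The ratio $\lambda/\mu>0$.\\
$r$ & Probability that a return follows the rule, $0<r\le1$.\\
$x_i$ & Load of station $i$. The sorted loads are $x_{(1)}\le\dots\le x_{(N)}$.\\
$R$, $\rho$ & Number of bikes in transit, $R=sN-\sum_ix_i$, and $\rho=R/(aN)$.\\
$y_k$, $u_k$, $v_k$ & Fractions of stations with exactly, at least and at most $k$ bikes.
\end{tabular}

\smallskip
The letters $c$ and $C$ denote positive constants that depend only on $r$ and $a$ and may change from line to line. The symbols $O(1)$ and $\asymp$ refer to such constants. Logarithms are natural unless a base is shown.

\subsection{Two-Choice Bike-Sharing Model}

The model is that of \cite[Section~4.1]{FG}. Users come to each station at rate $\lambda$ and take a bike if there is one. A trip lasts an exponential time of mean $1/\mu$. At its end, with probability $r$, the rider draws two stations independently and uniformly and targets the less loaded one, ties being broken at random. Otherwise she targets a uniform station. If the target is full, she starts a new trip.

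We take $1/\lambda$ as the time unit. Pickups are then attempted at total rate $N$ and returns at total rate $N\rho$. A return targets station $i$ with probability $p_i$, where
\begin{equation}\label{eq:p}
Np_i=1+\frac rN\big(\#\{l:x_l>x_i\}-\#\{l:x_l<x_i\}\big)\le2 .
\end{equation}
It targets a station with at most $k$ bikes with probability $\psi(v_k)$, where $\psi(q)=q+rq(1-q)$.

The chain is finite and irreducible. We write $\Lc$ for its generator and $\P$, $\E$ for its stationary law, which is exchangeable. Thus $\E\Lc f=0$ for every function $f$.

\subsection{Proportion of Problematic Stations}

The performance metric is $\Pi=\E[y_0+y_K]$. Define
\[
\alpha=\frac{1+r-r/N}{1-r/N},\qquad \beta=\frac{1+r/N}{1-r+r/N}.
\]
Both are at least $1+r$, and $\alpha\le5/2$. For $r<1$, $\beta$ is bounded in $N$. For $r=1$, we have $\alpha=2+1/(N-1)$ and $\beta=N+1$. In that case we put $t_N=\log_2\log(N+1)$ and use the continuous decreasing function
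\[
\Psi_N(t)=\begin{cases}\exp(-2^t)&\text{if }t\le t_N,\\ (N+1)^{-(1+t-t_N)}&\text{if }t\ge t_N.\end{cases}
\]

\begin{theorem}\label{th:main}
There is a constant $C=C(r,a)$ such that, for all $N\ge3$, all $K\ge1$ and all fleet sizes with $a\le s\le K+a$:
\begin{itemize}
\item[(i)] if $r<1$, then
\[C^{-1}\big(\alpha^{-s}+\beta^{-(K-s)}\big)\le\Pi\le C\big(\alpha^{-s}+\beta^{-(K-s)}\big);\]
\item[(ii)] if $r=1$, then
\[C^{-1}\big(\alpha^{-s}+\Psi_N(K-s+C)\big)\le\Pi\le C\big(\alpha^{-s}+\Psi_N(K-s-C)\big).\]
\end{itemize}
For all other fleet sizes, $\Pi\ge1/(a+2)$.
\end{theorem}

When $r=1$ and $N$ is bounded, $\Psi_N(t)\asymp\beta^{-t}$ on any fixed half-line $t\ge-C$, so (ii) has the same form as (i). The proof therefore has two cases: $\beta$ is bounded, or $r=1$ and $N$ exceeds a constant $N_0$. Any fixed bound on $\beta$ is absorbed in the constants.

\subsection{Balance Equations}

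Applying $\E\Lc f=0$ to $\sum_i\min(x_i,k+1)$ and to $\sum_i(x_i-k)^+$ gives, for $0\le k<K$,
\begin{align}
\E[v_{k+1}-y_0]&=\E[\rho\,\psi(v_k)]\ge\E[\rho v_k],\label{eq:bal1}\\
\E u_{k+1}&=\E[\rho(u_k^2-u_K^2)]\qquad\text{if }r=1.\label{eq:bal2}
\end{align}
For $k=K-1$, Equation~\eqref{eq:bal1} yields
\begin{equation}\label{eq:bal3}
\E\rho\ge1-\E y_0,\qquad \E[\rho(1-y_K)]\le1 .
\end{equation}

Let $\bar x=s-a\rho$ be the mean load. Since $\bar x\ge1-y_0$, we have $s\ge(a+1)(1-\E y_0)$. Hence $\E y_0\ge1/(a+1)$ if $s<a$. If $s>K+a$, then $a\rho\ge a+1-y_K$, and \eqref{eq:bal3} gives $1\ge1+1/a-(1+2/a)\E y_K$, that is, $\E y_K\ge1/(a+2)$. This proves the last assertion of Theorem~\ref{th:main}. Until the end of Section~\ref{sec:lower}, we assume $a\le s\le K+a$.

\begin{lemma}\label{lem:mom}
$\E\rho^2\le C$ and $\E[\rho\,|x_1-s|]\le C$.
\end{lemma}
\begin{proof}
Let $f=N^{-1}\sum_i(x_i-s+a)^2$ and $\Delta=N^{-2}\sum_{i,l}|x_i-x_l|$. As $0\le s-a\le K$, a failed attempt would have increased $f$. So we bound $\Lc f$ from above by letting all attempts succeed. Using $\sum_ip_ix_i=\bar x-r\Delta/2$ and $\bar x-s+a=a(1-\rho)$, we get
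\[
\Lc f\le1+\rho-2a(\rho-1)^2-r\rho\Delta .
\]
Thus $\E\rho^2$ and $\E[\rho\Delta]$ are bounded. Finally, $N^{-1}\sum_i|x_i-s|\le\Delta+a\rho$.
\end{proof}

\section{Steady-State Analysis of the Sorted Loads}\label{sec:profile}

This section shows that the $j$ lowest or highest stations are unlikely to be far from $s$ together. For $0\le q<1$, let
\[
A(q)=-\log(1-rq),\quad B(q)=\log(1+r-rq),\quad \kappa=A+B,\quad \eta=A/\kappa .
\]
We have $\kappa\ge\log(1+r)$. The functions $1/\kappa$ and $\eta$ extend continuously to $q=1$, with $\eta(0)=0$ and $\eta(1)=1$. A subscript $j$ means evaluation at $j/N$. In particular, $\alpha=e^{\kappa_1}$ and $\beta=e^{\kappa_{N-1}}$.

\begin{lemma}\label{lem:conc}
The functions $1/\kappa$ and $\eta$ are concave on $[0,1]$.
\end{lemma}
\begin{proof}
Use the variable $z=1-rq$, so that $A=-\log z$ and $B=\log(z+r)$. Then $r/\kappa=\int_0^1z^{1-t}(z+r)^t\,dt$, and each integrand is concave in $z$. With $E=e^\kappa=1+r/z$, differentiating twice in $z$ gives
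\begin{align*}
(z+r)^2\kappa^3\eta''&=(E^2B+A)\kappa-2(EB+A)(E-1)\\
&=B(E-1)\big[\kappa(E+1)-2(E-1)\big]-\kappa\big[2(E-1)-\kappa\big].
\end{align*}
The first bracket is non-negative because $\kappa/2\ge\tanh(\kappa/2)$. Also $B\le z$, so $B(E-1)\le1$. The expression is therefore at most $\kappa^2+3\kappa-\kappa E-2(E-1)$, which is non-positive since $E\ge1+\kappa$.
\end{proof}

Let $D_j=\sum_{m\le j}(s-x_{(m)})$, so that $D_0=0$ and $D_N=R$. Let $\omega_j=j(N-j)/N$. Given $H\ge1$, define $h$ by $h_0=h_N=0$ and $2h_j-h_{j-1}-h_{j+1}=H/\omega_j$. Solving this system gives
\begin{equation}\label{eq:h}
h_j=h_{N-j}=H\Big(\sum_{m=1}^j\frac{N-j}{N-m}+\sum_{m=j+1}^{N-1}\frac jm\Big)\le Hj\log\frac{eN}j .
\end{equation}
For $1\le j\le N-1$, set $W_j=\kappa_j(D_j-\eta_jR-h_j)$.

\begin{proposition}\label{prop:profile}
For each $\theta\in[1/2,1)$, there is $H=H(r,\theta)$ such that
\[
\E\Big[(1+\rho)\sum_{j=1}^{N-1}e^{\theta W_j}\Big]\le CN .
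\]
\end{proposition}
\begin{proof}
We compute the drift of $\Phi=\sum_je^{\theta W_j}/\omega_j$.

\emph{Drift of one term.} Fix $j$. If $x_{(j)}<x_{(j+1)}$, put $i=l=j$. Otherwise, let $i$ and $l$ be the numbers of loads that are $<x_{(j)}$ and $\le x_{(j)}$. Then $i<j<l$, and we call $(i,l)$ the block of $j$. A successful pickup changes $W_j$ by $+B_j$ at the $l$ lowest stations and by $-A_j$ elsewhere. A successful return changes it by $-B_j$ at the $i$ lowest stations and by $+A_j$ elsewhere. Every failed attempt would have increased $W_j$, so we may again count all attempts as successful.

Put $q=j/N$ and $P=\psi(q)$. Then $e^{B_j}=P/q$ and $e^{-A_j}=(1-P)/(1-q)$. When $i=l=j$, the mean relative increment of $e^{\theta W_j}$ at a pickup is
\[
P^\theta q^{1-\theta}+(1-P)^\theta(1-q)^{1-\theta}-1 .
\]
At a return, it is the same expression with $P$ and $q$ exchanged. We use the refined Young inequality
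\begin{equation}\label{eq:young}
\theta X+(1-\theta)Y-X^\theta Y^{1-\theta}\ge(1-\theta)(\sqrt X-\sqrt Y)^2
\end{equation}
of \cite{KM}, which is the weighted AM--GM inequality for $X$ and $\sqrt{XY}$. Since $q\le P\le2q$,
\[
(\sqrt P-\sqrt q)^2+(\sqrt{1-P}-\sqrt{1-q})^2\ge\frac{(P-q)^2}{6q(1-q)}=\frac{r^2q(1-q)}6 .
\]
Both mean increments are thus at most $-c_0\omega_j/N$, where $c_0=(1-\theta)r^2/6$.

In a block, the pickup increment grows by at most $2(l-j)/N$. The return increment grows by at most
\[
\frac{\psi(q)-\psi(i/N)}{1-rq}\le\frac{j-i}N\Big(2+\frac{j-i}{N-j}\Big).
\]
With $z_j=(l-i)/\omega_j$, we obtain in all cases
\begin{equation}\label{eq:drift}
\Lc e^{\theta W_j}/\omega_j\le(1+\rho)e^{\theta W_j}(-c_0+2z_j+z_j^2).
\end{equation}

\emph{Terms inside a block.} Fix a block $(i,l)$ and let $V=\max(0,W_i,W_l)$, with $W_0=W_N=-\infty$. For $i\le m\le l$, put
\[
d_m=V/\kappa_m+\eta_mR+h_m-D_m .
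\]
Then $d_i,d_l\ge0$, and $W_j=V-\kappa_jd_j$ for $i<j<l$. The sequence $D$ is affine on $[i,l]$. By Lemma~\ref{lem:conc}, $2d_m-d_{m-1}-d_{m+1}\ge H/\omega_m$ for $i<m<l$. The discrete maximum principle gives
\[
d_j\ge H\sum_{i<m<l}\frac{(\min(j,m)-i)(l-\max(j,m))}{(l-i)\,\omega_m}.
\]
Let $n_j=\min(j-i,l-j)$ and suppose that $n_j=j-i$, the other case being symmetric. Keep the terms $m=j+t$ with $0\le t\le(l-j)/2$. There are at least $(l-i)/4$ of them. Since $\omega_{j+t}\le\omega_j+t$, each is at least $n_j/(4(\omega_j+t))$. Therefore
\[
d_j\ge\frac H4n_j\log(1+z_j/4).
\]

Call $j$ bad if $z_j>c_0/6$. If $j$ is not bad, then $2z_j+z_j^2\le c_0/2$. Put $H'=\theta H\log(1+r)/4$ and take $H'\ge2$. If $j$ is bad, then
\[
(2z_j+z_j^2)e^{\theta W_j}\le16(1+z_j/4)^{2-H'n_j}e^{\theta V}\le16(1+c_0/24)^{2-H'n_j}e^{\theta V}.
\]
Each value of $n_j$ occurs at most twice in a block. For $H$ large, the sum of these terms over the bad indices of the block is thus at most $(c_0/8)(1+e^{\theta W_i}+e^{\theta W_l})$.

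\emph{Summation.} There are at most $N$ blocks, and an index is an end of at most two of them. Summing \eqref{eq:drift} gives
\[
\Lc\Phi\le(1+\rho)\Big(-\frac{c_0}4\sum_je^{\theta W_j}+\frac{c_0N}8\Big).
\]
Take expectations and use Lemma~\ref{lem:mom}.
\end{proof}

\section{Upper Bounds on the Proportion of Problematic Stations}\label{sec:upper}

\subsection{A Tagged Station}

We follow station~1. The sign $-$ refers to low loads and the sign $+$ to high loads. The sign is omitted when a statement holds for both. Let
\[
b^-=\alpha,\quad b^+=\beta,\quad \nu^\pm=1\mp r(1-1/N),\quad w^\pm=1\pm r/N,
\]
\[
F^-=\alpha^{s-x_1}(w^-)^R,\qquad F^+=\beta^{x_1-s}(w^+)^R,
\]
\[
\xi^-=\#\{l\ne1:x_l\le x_1\}/N,\qquad\xi^+=\#\{l\ne1:x_l\ge x_1\}/N .
\]
Note that $F=b^\tau$, with $\tau^-=s-x_1-\eta_1R$ and $\tau^+=x_1-s+(1-\eta_{N-1})R$. By \eqref{eq:p},
\begin{equation}\label{eq:xi}
r\xi^\pm\le\pm(Np_1-\nu^\pm)\le2r\xi^\pm .
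\end{equation}

For a function $f(x_1,R)$ on $\mathbb Z^2$, let $\Lc_0f$ be the drift that $f$ would have if all attempts succeeded and returns targeted station~1 with probability $\nu/N$. Then
\begin{equation}\label{eq:dec}
\Lc f=\Lc_0f+\rho(Np_1-\nu)\big[f(x_1+1,R-1)-f(x_1,R-1)\big]-\Bc f,
\end{equation}
where $\Bc f$ is the sum, over the attempts that fail, of their rate times the increment they would have caused.

A pickup multiplies $F$ by $\nu$ at station~1 and by $w$ elsewhere. A return multiplies it by $1/\nu$ or by $1/w$. Since $\nu+(N-1)w=N$, the mean factor under $\Lc_0$ is one, both for pickups and for returns. In particular, $\Lc_0F=0$. The remaining terms are measured by
\[
\Ec=\E[(1+\rho)\xi F].
\]

\begin{lemma}\label{lem:tag}
For $z>0$, $\P(F\ge z)\le Cb\,\Ec/z$. For $\theta\in[1/2,1)$,
\[
(1-\theta)\E[(1+\rho)F^\theta]\le Cb\,\E[(1+\rho)\xi F^\theta].
\]
\end{lemma}
\begin{proof}
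Let $\chi$ be smooth, increasing and concave on $(0,\infty)$, with $\chi(0+)=0$. Then $|\chi(tF)-\chi(F)|\le|t-1|\chi(F)$ for all $t>0$. So a move at station~1 changes $\chi(F)$ by at most $b\chi(F)$, and any other move by at most $2\chi(F)/N$. By \eqref{eq:xi}, the middle term of \eqref{eq:dec} is at most $Cb\rho\xi\chi(F)$.

Only the failed attempts that would have decreased $F$ contribute positively to $-\Bc\chi(F)$. For the sign $-$, these are pickups at other empty stations and returns to station~1 when it is full. For the sign $+$, they are returns to other full stations and pickups at station~1 when it is empty. The other stations in question are counted in $N\xi$, and in the two cases involving station~1 we have $\xi=1-1/N\ge2/3$. Hence
\[
-\E\Lc_0\chi(F)\le Cb\,\E[(1+\rho)\xi\chi(F)].
\]
Let $\Gamma(t)=\chi(F)+(t-1)F\chi'(F)-\chi(tF)\ge0$. As $\Lc_0F=0$, keeping only the moves at station~1 gives $-\Lc_0\chi(F)\ge\Gamma(\nu)+\rho\nu\Gamma(1/\nu)$. Recall that $\nu\le2$ and $|\nu-1|\ge2r/3$.

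For $\chi(F)=F^\theta$, Inequality~\eqref{eq:young} bounds the last sum from below by $c(1-\theta)(1+\rho)F^\theta$. This is the second claim. For $\chi(F)=1-e^{-F/z}\le F/z$, Taylor's formula gives $\Gamma(\nu)\ge c$ when $z\le F<ez$. Thus $\P(z\le F<ez)\le Cb\,\Ec/z$, and we sum over $z,ez,e^2z,\dots$
\end{proof}

The next lemma says that a station far from $s$ is rarely accompanied by many others.

\begin{lemma}\label{lem:S}
There is $\delta=\delta(r)>0$ such that the event $\Sc=\{\tau\ge2/\delta,\ \xi>e^{-\delta\tau}\}$ satisfies $\E[(1+\rho)F;\Sc]\le C$. Moreover, $\Ec\le C$ if $b$ is bounded.
\end{lemma}
\begin{proof}
Write $(k_n,W_{[n]})$ for $(\kappa_n,W_n)$ with the sign $-$, and for $(\kappa_{N-n},W_{N-n})$ with the sign $+$. Then $k_1=\log b$. The formula $e^{\kappa(q)}-1=r/(1-rq)$ gives $k_n\ge\log(1+(b-1)/n)$. Hence, for $n\ge2$,
\[
nk_n\ge2\log\big(1+(b-1)/2\big)\ge\zeta k_1
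\]
with $\zeta=\zeta(r)>1$. Indeed, $2\log(1+z/2)/\log(1+z)$ is continuous and larger than $1$ on $[r,\infty)$, and tends to $2$. Fix $\theta\in[1/2,1)$ with $\theta^2>1/\zeta$, and take $H$ from Proposition~\ref{prop:profile}.

By Lemma~\ref{lem:conc}, $\eta_n\le n\eta_1$ and $1-\eta_{N-n}\ge n(1-\eta_{N-1})$. Also $D_{N-n}=R+\sum_{m>N-n}(x_{(m)}-s)$. For $1\le n\le N-1$ and both signs, it follows that
\[
N\xi\ge n-1\quad\Longrightarrow\quad W_{[n]}\ge k_n(n\tau-h_n).
\]
On $\Sc$, take $n=\lfloor Ne^{-\delta\tau}\rfloor+2$. Then $2\le n\le N-1$ because $e^{-2}<1/3$, and $N\xi\ge n-1$ because $N\xi$ is an integer. By \eqref{eq:h}, $h_n\le2H\delta n\tau\le(1-\theta)n\tau$ for small $\delta$. Thus
\[
\theta W_{[n]}-\log F\ge(\theta^2-1/\zeta)k_nn\tau\ge c_1n\tau,
\]
where $c_1>0$ does not depend on $\delta$. Either $\tau\ge(\log N)/(2\delta)$ or $n\ge\sqrt N$. In both cases $n\tau\ge(\log N)/(2\delta)$. For $\delta\le c_1/2$, we get $F\le N^{-1}\sum_je^{\theta W_j}$ on $\Sc$, and Proposition~\ref{prop:profile} gives the first claim.

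Suppose now that $b$ is bounded. Outside $\Sc$, we have $\xi\le e^2F^{-\delta'}$ for a constant $\delta'\in(0,1/2]$. On $\Sc$, we have $F\ge1$. Put $M=\E[(1+\rho)F^{1-\delta'}]<\infty$. Then $\Ec\le C+e^2M$. Lemma~\ref{lem:tag} with exponent $1-\delta'$ gives
\[
M\le C+C\,\E[(1+\rho)F^{1-2\delta'}]\le C+M/2,
\]
by Young's inequality and Lemma~\ref{lem:mom}. So $M$ and $\Ec$ are bounded.
\end{proof}

\subsection{Empty and Full Stations}

Since $\alpha\le5/2$, the two lemmas give $\P(F^-\ge z)\le C/z$. Moreover $(w^-)^R\ge e^{-2a\rho}$, so $\P(x_1\le k,\ \rho\le3)\le C\alpha^{k-s}$. By \eqref{eq:bal1}, for $k<K$,
\[
\E v_k\le C\alpha^{k-s}+\tfrac13\E[\rho v_k]\le C\alpha^{k-s}+\tfrac13\E v_{k+1}.
\]
Iterating and using $s\le K+a$, we obtain
\[
\E y_0\le C\alpha^{-s}+3^{-K}\le C\alpha^{-s}.
\]
For high loads, $F^+\ge\beta^{x_1-s}$. Lemma~\ref{lem:tag} thus gives
\begin{equation}\label{eq:A}
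\P(x_1\ge k)\le\Ac\,\beta^{s-k}\quad\text{for all }k,\qquad\text{where }\Ac=1+C\beta\,\Ec^+ .
\end{equation}
If $\beta$ is bounded, then $\Ac\le C$. This proves the upper bound of Theorem~\ref{th:main} in that case.

\subsection{If Everybody Follows the Rule and $N$ Is Large}

Let $r=1$ and $N\ge N_0$. Write $\Pt(\Gc)=\E[1+\rho;\Gc]$ and $\delta_N=\exp(-N^{1/10})$.

\begin{lemma}\label{lem:cut}
Let $U$ be an integer-valued function of the state whose jumps are at most one, let $\Gc$ be a set of states, and let $\Lambda\ge1$. Suppose that on $\Gc\cap\{U\ge n\}$, $U$ increases at rate at most $\Lambda$ and decreases at rate at least $2\Lambda$. Then, for $m\ge0$,
\[
\P(\Gc,\ U>n+m)\le2^{1-m}+N\Pt(\Gc^c).
\]
\end{lemma}
\begin{proof}
Let $\pi_l=\P(\Gc,\ U\ge l)$. For an integer $l\ge n$, the stationarity of $(U-l)^+$ gives $2\Lambda\pi_{l+1}\le\Lambda\pi_l+N\Pt(\Gc^c)$. Iterate this inequality.
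\end{proof}

\begin{proposition}\label{prop:one}
There are constants $N_0$ and $C_0$ such that, if $r=1$, $N\ge N_0$ and $K-s\ge C_0$, then
\[
\Pt(\rho>4)\le\delta_N,\qquad \E y_K\le\exp(-2^{K-s-C})+2N^{-3/4},\qquad\Ac\le\beta^{t_N+C}.
\]
\end{proposition}
\begin{proof}
Let $g_k=N^{-1}\sum_i(x_i-k)^+=\sum_{l>k}u_l$.

\emph{A first bound on the loads.} Apply Proposition~\ref{prop:profile} with $\theta=1/2$. The set $\Gc_0=\{\max_jW_j\le N^{1/8}\}$ satisfies $\Pt(\Gc_0^c)\le CN\exp(-N^{1/8}/2)$. On $\Gc_0$, the sum of $x_i-s$ over any $n$ stations is at most $Hn\log(eN/n)+2N^{1/8}$. Maximizing over $n$ gives
\begin{equation}\label{eq:g}
g_k\le He^{-(k-s)/H}+2N^{-7/8}\qquad\text{on }\Gc_0 .
\end{equation}
Let $k\ge s$ and $N^{-3/4}\le\varepsilon\le1/2$. For $m=\lceil H\log(8H/\varepsilon)\rceil$, we have $g_{k+m}\le\varepsilon/4$ on $\Gc_0$. Also $g_k-g_{k+m}\le mu_{k+1}$. Hence, on $\Gc_0$,
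\begin{equation}\label{eq:slope}
g_k\ge\varepsilon/2\quad\Longrightarrow\quad u_{k+1}\ge\frac{\varepsilon}{C_1\log(1/\varepsilon)} .
\end{equation}

Choose a constant $L\ge1$ with $L-1\ge\log(8C_1(L+3))$. Put
\[
\ell_i=\min\big(2^i+i+L,\ \tfrac34\log N\big),\qquad\varepsilon_i=e^{-\ell_i}.
\]
Let $i_*\le t_N+1$ be the first index with $\varepsilon_{i_*}=N^{-3/4}$. The choice of $L$ ensures that
\begin{equation}\label{eq:eps}
8\varepsilon_i^2\le\varepsilon_{i+1}/(C_1\ell_{i+1})\qquad\text{for }i<i_* .
\end{equation}
By \eqref{eq:g}, there is an integer $k_0\in[s,s+C]$ with $g_{k_0}\le\varepsilon_0$ on $\Gc_0$. We choose $C_0$ so that $K>k_0$.

On $\Gc_0$ we then have $u_K\le1/2$. So $R$ decreases at rate $N\rho(1-u_K^2)\ge2N$ when $\rho\ge3$, and it increases at rate at most $N$. Apply Lemma~\ref{lem:cut} to $R$, with $n=3aN$ and $m=aN$. By Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality, the set $\Gc_1=\Gc_0\cap\{\rho\le4\}$ satisfies $\Pt(\Gc_1^c)\le\exp(-N^{1/8}/5)$. This gives the first claim.

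\emph{Layered induction.} Let $\Gc^{(i)}=\Gc_1\cap\{g_{k_0+j}\le\varepsilon_j\text{ for }0\le j\le i\}$, so that $\Gc^{(0)}=\Gc_1$. For $i<i_*$, take $k=k_0+i+1$ and $U=Ng_k$. On $\Gc^{(i)}$, $U$ increases at rate at most $N\rho u_k^2\le4N\varepsilon_i^2$. It decreases at rate $Nu_{k+1}$. By \eqref{eq:slope} and \eqref{eq:eps}, Lemma~\ref{lem:cut} applies with $n=m=N\varepsilon_{i+1}/2$ and $2\Lambda=N\varepsilon_{i+1}/(C_1\ell_{i+1})$. Thus
\[
\Pt\big((\Gc^{(i+1)})^c\big)\le(1+5N)\Pt\big((\Gc^{(i)})^c\big)+10\cdot2^{-N^{1/4}/2}.
\]
There are at most $t_N+1$ steps, so $\Gc=\Gc^{(i_*)}$ satisfies $\Pt(\Gc^c)\le\delta_N$. As $y_K=g_{K-1}$, the second claim follows.

\emph{Two high stations.} Let $k_*=k_0+i_*+1\le s+t_N+C$. On $\Gc$, a station with at least $k_*$ bikes is targeted at rate at most $2\rho u_{k_*}\le\epsilon:=8N^{-3/4}$. The stationarity of $(x_1-l)^+$ gives $\P(x_1>l)\le\epsilon\P(x_1\ge l)+2\delta_N$ for $l\ge k_*$. Hence $\P(x_1\ge k_*+i)\le\epsilon^i+4\delta_N$. Define
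\[
Q(i,j)=\P(x_1=k_*+i,\ x_2\ge k_*+j)+\P(x_1\ge k_*+i,\ x_2=k_*+j).
\]
This is the stationary flow out of the set $\{x_1\ge k_*+i,\ x_2\ge k_*+j\}$. It equals the flow into this set, so for $i,j\ge1$,
\[
Q(i,j)\le\epsilon\big(Q(i-1,j)+Q(i,j-1)\big)+4\delta_N .
\]
Since $Q(0,j)=Q(j,0)\le2\epsilon^j+8\delta_N$, induction gives $Q(i,j)\le2(2\epsilon)^{i+j}+8\delta_N$.

Outside the event $\Sc$ of Lemma~\ref{lem:S}, $\xi^+>0$ forces $x_1-s\le\tau^+\le T:=(\log N)/\delta$. On $\{\rho\le4\}$, we have $F^+\le e^{4a}\beta^{x_1-s}$. By exchangeability,
\begin{align*}
\Ec^+&\le C+\delta_N\beta^T+C\,\E[\beta^{x_1-s};\ x_2\ge x_1,\ x_1\le s+T]\\
&\le C+\delta_N\beta^T+C\beta^{k_*-s}\Big(1+\sum_{1\le i\le T}\beta^iQ(i,i)\Big)\le C\beta^{k_*-s}.
\end{align*}
The last step holds because $\beta(2\epsilon)^2$ and $T\beta^T\delta_N$ tend to zero with $1/N$. This proves the third claim.
\end{proof}

We can now finish the upper bound in (ii). It is trivial if $t=K-s<C_0$, since $\Psi_N(0)=1/e$. Otherwise, let $C_2$ be a large constant. If $t-C_2\ge t_N$, then \eqref{eq:A} gives $\E y_K\le\Psi_N(t-C_2)$. If $t-C_2<t_N$, then $N^{-3/4}\le\beta^{-1/2}\le\exp(-2^{t-C_2-1})$, and the second claim gives $\E y_K\le3\Psi_N(t-C_2-1)$.

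\section{Lower Bounds on the Proportion of Problematic Stations}\label{sec:lower}

We may assume $\Pi\le1/2$, so that $\E\rho\ge1/2$ by \eqref{eq:bal3}. We use \eqref{eq:dec} in the other direction: its middle term is a positive drift, which failed attempts have to cancel.

Suppose that $f>0$ changes by at most $Cbf$ under a move at station~1, and by at most $Cf/N$ under any other move. Summing over the attempts that can fail gives
\begin{equation}\label{eq:B}
\E|\Bc f|\le Cb\,\Pi\max\,(1+\rho)f,
\end{equation}
where the maximum is over the state space. Define
\[
I^-=\E\big[\rho e^{-2a\rho}\alpha^{s-\max(x_1,x_2)}\big],\qquad I^+=\E\big[\rho e^{-2a\rho}\beta^{\min(x_1,x_2)-s}\big].
\]
By exchangeability,
\begin{equation}\label{eq:I}
\E\big[\rho e^{-2a\rho}\xi^\pm(b^\pm)^{\pm(x_1-s)}\big]\ge I^\pm/3 .
\end{equation}
If $b$ is bounded, then $I\ge c$. This follows from Lemma~\ref{lem:mom} and Jensen's inequality under the law $\rho\,d\P/\E\rho$.

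\subsection{Low Loads}

Take $f=F^-$ in \eqref{eq:dec}. We have $\Lc_0F^-=0$. By \eqref{eq:xi}, the middle term is at least $c\rho\xi^-F^-$. Also $e^{-2a\rho}\le(w^-)^R\le e^{-ra\rho}$, so $(1+\rho)F^-\le C\alpha^s$. Inequalities~\eqref{eq:B} and \eqref{eq:I} give $cI^-\le C\alpha^s\Pi$. Hence $\Pi\ge c\alpha^{-s}$, for all $r$ and $N$.

\subsection{High Loads}

The function $F^+$ grows with $R$, so it must be truncated.

\begin{lemma}\label{lem:low}
If $0<I\le\min(I^+,\Ac)$, then $\Pi\ge c\,I^2\Ac^{-1}\beta^{s-K-1}$.
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{1+r}$, $0<\varepsilon\le1$ and $F=F^+$. Define
\[
J=F\sigma^{x_1-K}e^{2R/N},\qquad G=\frac{F^2}{F+\varepsilon J}.
\]
From the multipliers of $F$,
\[
\Lc_0J\le J\Big(N(e^{2/N}-1)+\rho\big[(N-1+\sigma)e^{-2/N}-N\big]\Big)\le J(3-\rho/2).
\]
The function $G$ is convex in $(F,J)$, and $-\varepsilon\le\partial G/\partial J\le0$. Since $\Lc_0F=0$,
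\[
\Lc_0G\ge-\varepsilon(\Lc_0J)^+\ge-C\varepsilon\beta^{x_1-s}\sigma^{x_1-K}.
\]
By \eqref{eq:A}, $\E\Lc_0G\ge-C\varepsilon\Ac$.

Increasing $x_1$ by one multiplies $G$ by a factor in $[\beta/\sigma,\beta]\subset[\sigma,\beta]$. Changing $R$ by one changes $\log G$ by at most $3/N$. On the state space,
\[
\tfrac12\beta^{x_1-s}e^{-2a\rho}\le G\le\varepsilon^{-1}\beta^{K-s}e^{-a\rho}.
\]
So the middle term of \eqref{eq:dec} has mean at least $cI^+$, by \eqref{eq:xi} and \eqref{eq:I}. Together with \eqref{eq:B}, this gives
\[
cI-C\varepsilon\Ac\le C\varepsilon^{-1}\beta^{K-s+1}\Pi .
\]
Choose for $\varepsilon$ a small constant times $I/\Ac$.
\end{proof}

If $\beta$ is bounded, then $\Ac\le C$ and $I^+\ge c$. Hence $\Pi\ge c\beta^{s-K}$, and Theorem~\ref{th:main} is proved in that case.

\subsection{The Doubly Exponential Range}

Let $r=1$ and $N\ge N_0$. For $1\le k\le K$, the function $f=(R/N)\mathbf 1_{x_1\ge k}$ satisfies
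\[
\Lc f\ge\mathbf 1_{x_1\ge k}\big(2/3-y_0-a\rho-\rho\big).
\]
Therefore $\frac23\E u_k\le\Pi+(1+a)\E[\rho u_k]$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mom}, $(\E[\rho u_k])^2\le C\,\E[\rho u_k^2]$ and $\E[\rho u_K^2]\le C\sqrt\Pi$. With \eqref{eq:bal2}, the numbers $m_k=\E u_k+\sqrt\Pi$ thus satisfy
\[
m_k^2\le Cm_{k+1}\qquad\text{for }1\le k<K .
\]
Let $k_1=\max(1,\lfloor s\rfloor-C_3)\le K$, where $C_3\ge a$ is a large integer. Then $m_{k_1}\ge c$. Indeed, if $k_1=1$, then $\E u_1\ge1/2$. Otherwise, Lemma~\ref{lem:mom} gives $\E[\rho u_{k_1}]\ge1/4$, and we apply the Cauchy--Schwarz inequality. By induction,
\begin{equation}\label{eq:dexp}
m_k\ge\exp(-C2^{k-s})\qquad\text{for }k_1\le k\le K .
\end{equation}

If $K-s\le t_N$, take $k=K$. Since $m_K\le2\sqrt\Pi$, we get $\Pi\ge\frac14\exp(-2^{K-s+C})$. Because $K-s+C$ exceeds $t_N$ by at most a constant, this is at least $\frac14\Psi_N(K-s+C')$ for another constant $C'$.

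Suppose that $K-s>t_N$. We take $N_0$ so large that $t_N\ge C_0$, and then Proposition~\ref{prop:one} applies. By \eqref{eq:dexp}, there is an integer $k$ with $s+t_N-C\le k<K$ and $m_{k+1}\ge\beta^{-1/4}$. If $\Pi\ge\beta^{-1/2}/4$, we are done, since $\Psi_N(K-s)\le1/\beta$. Otherwise $\E u_{k+1}\ge\beta^{-1/4}/2$. Exchangeability and \eqref{eq:bal2} then give
\[
\E[\rho;\ x_1\ge k,\ x_2\ge k,\ \rho\le4]\ge\E[\rho u_k^2]-\frac{\E\rho}N-\delta_N\ge\frac{\beta^{-1/4}}4 .
\]
Thus $I^+\ge\beta^{t_N-C}$, while $1\le\Ac\le\beta^{t_N+C}$. Apply Lemma~\ref{lem:low} with $I=\min(I^+,\Ac)$. In both cases of the minimum, $I^2/\Ac\ge\beta^{t_N-C}$: this is clear if $I=I^+$, and if $I=\Ac$ it follows from the lower bound $\Ac\ge\beta^{k-s}\,\E u_k\ge\beta^{t_N-C}$ given by \eqref{eq:A}. We obtain
\[
\Pi\ge c\beta^{t_N-C-(K-s)}\ge c\Psi_N(K-s+C').
\]
This completes the proof of Theorem~\ref{th:main}.\qed

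\section{Optimal Fleet Size and Mean-Field Limit}\label{sec:opt}

\subsection{Optimal Fleet Size}

Let $\Pi^*$ be the infimum of $\Pi$ over all fleet sizes. Put
\[
\gamma=\frac{\log\alpha\,\log\beta}{\log\alpha+\log\beta},\qquad s_0=\frac{K\log\beta}{\log\alpha+\log\beta}.
\]

\begin{theorem}\label{th:opt}
Uniformly in $N\ge3$ and $K\ge1$, with constants depending on $r$ and $a$:
\begin{itemize}
\item[(i)] if $r<1$, then $\Pi^*\asymp e^{-\gamma K}$, and this order is reached at some $s=s_0+O(1)$;
\item[(ii)] if $r=1$, then $\Pi^*\asymp\min(K,\log N)\,e^{-\gamma K}$, and this order is reached at some $s=s_0-\log_2\min(K,\log N)+O(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
For bounded $K$, Theorem~\ref{th:main} gives $\Pi^*\asymp1$, so let $K$ be large. For $r<1$, the two terms $\alpha^{-s}$ and $\beta^{s-K}$ are monotone in opposite directions and both equal $e^{-\gamma K}$ at $s_0$. This gives (i).

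For $r=1$, let $t\in(0,K)$ solve $\Psi_N(t)=\alpha^{t-K}$, and write $\ell=\log\alpha<1$ and $L=\log\beta=2^{t_N}$. If $t\le t_N$, then $2^t=\ell(K-t)$, so $t=\log_2K+O(1)$ and $K\le CL$. If $t>t_N$, then $\ell(K-t)=L(1+t-t_N)$, so $K\ge L$ and $K-t=L(K+1-t_N)/(\ell+L)$. In both cases,
\[
K-t=s_0-\log_2\min(K,L)+O(1).
\]
By Theorem~\ref{th:main} and monotonicity, $\Pi\ge c\alpha^{t-K}$ for every $s$, and $\Pi\le C\alpha^{t-K}$ for some $s=K-t-O(1)$. Finally, $\alpha^{-s_0}=e^{-\gamma K}$, and $\alpha^{\log_2\min(K,L)}\asymp\min(K,\log N)$ because $2\le\alpha\le2(1+1/N)$.
\end{proof}

\subsection{Mean-Field Limit}

Fix $K$ and $s>0$, and take $\lfloor sN\rfloor$ bikes. Let $\varphi(u)=(1-r)u+ru^2$. With $z=R/N$, $u_0=1$ and $u_{K+1}=0$, the ODE of \cite{FG} reads
\begin{equation}\label{eq:ode}
\dot u_k=\frac za\big(\varphi(u_{k-1})-\varphi(u_k)\big)-(u_k-u_{k+1}),\qquad\dot z=u_1-\frac za\big(1-\varphi(u_K)\big).
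\end{equation}
It leaves invariant the compact convex set defined by $1\ge u_1\ge\dots\ge u_K\ge0$, $z\ge0$ and $z+\sum_{k\ge1}u_k=s$. Its stability follows from a standard argument for cooperative systems with a conserved quantity (compare \cite{Mie}).

\begin{theorem}\label{th:mf}
On this set, all solutions of \eqref{eq:ode} converge to a single fixed point, and the stationary law concentrates at it as $N\to\infty$. For $a<s<K+a$, its proportion of problematic stations satisfies the bounds of Theorem~\ref{th:main} with $\alpha=1+r$, with $\beta=1/(1-r)$ if $r<1$, and with $\Psi_N(t)$ replaced by $\exp(-2^t)$ if $r=1$. For $r=1$, the infimum of this proportion over $s$ is of order $K2^{-K}$.
\end{theorem}
\begin{proof}
Give $z$ the index $0$. The Jacobian of \eqref{eq:ode} is bounded, has non-negative off-diagonal entries and has zero column sums. Its entries $(k-1,k)$ are at least $1$. These properties are preserved by averaging along a segment. The difference of two solutions therefore solves the forward equation of a time-inhomogeneous Markov chain on $\{0,\dots,K\}$, with bounded rates, that jumps from $k$ to $k-1$ at rate at least $1$. From any state, this chain is at $0$ one time unit later with probability bounded away from zero. The difference has zero sum, so the time-one map is a strict contraction in $\ell^1$. This gives the global convergence.

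Kurtz's theorem \cite{Ku} states that a density-dependent chain with Lipschitz rates converges to its ODE on bounded time intervals when the initial conditions converge. Every limit point of the stationary laws is thus invariant under \eqref{eq:ode}, hence is the Dirac mass at the fixed point. It remains to let $N\to\infty$ in Theorems~\ref{th:main} and~\ref{th:opt}.
\end{proof}

\subsection{Impact on the Performance}

Take $r=1$. At the fixed point, the proportion of problematic stations is of order $2^{-s}$ for all $a<s\le K-\log_2K-C$. It is therefore far from constant on the interval in \eqref{eq:FG}: each additional bike per station roughly halves it, until $s$ is within $\log_2K+O(1)$ of the capacity.

A finite system behaves differently near the top of that interval. The most loaded station is still targeted with probability at least $N^{-2}$, so the doubly exponential decay stops when it reaches $1/(N+1)$. For fixed $N$ and $s=K-\log_2K+O(1)$, Theorem~\ref{th:main} shows that $\Pi$ is of order $K^{-\log_2(N+1)}$, with constants depending on $N$. This is only polynomially small in $K$. Theorem~\ref{th:opt} tells the operator to leave free an additional fraction $\log\alpha/\log(\alpha\beta)$ of the spots. As $\log2-\gamma$ is of order $1/\log N$, the mean-field optimum $K2^{-K}$ is reached only when $N$ is at least exponential in $K$.

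For $r<1$ and fixed $N$, the exponent $\gamma$ is positive, however small $r$ is. In the mean-field limit, it is equivalent to $r/2$ as $r\to0$.

\section{Conclusion and Future Work}\label{sec:concl}

We have estimated the performance of the two-choice rule in the homogeneous Markov model, uniformly in the number of stations, the capacity and the fleet size. Table~\ref{tab} collects the optimal values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
&Order of the best proportion&Bikes per station, up to $O(1)$\\\hline
$N$ stations, $r<1$&$e^{-\gamma K}$&$s_0$\\\hline
$N$ stations, $r=1$&$\min(K,\log N)e^{-\gamma K}$&$s_0-\log_2\min(K,\log N)$\\\hline
Fixed point, $r=1$&$K2^{-K}$&$K-\log_2K$\\\hline
\end{tabular}
\caption{Best proportion of problematic stations, for fixed $r$ and $\lambda/\mu$.}\label{tab}
\end{table}

The dependence of the constants on $r$ and $\lambda/\mu$ has not been tracked. Doing so would describe the passage, as $r\to0$, to the value $2/(K+1)$ of the system without incentives, and would cover trip times that grow with $K$. Non-exponential trip times and choices made at the start of a trip also remain to be analyzed.

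\begin{thebibliography}{99}
\bibitem{ABKU} Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{BFKN} P. Berenbrink, T. Friedetzky, P. Kling and L. Nagel. Balls and bins and the infinite process with random deletions. arXiv:2510.14798.
\bibitem{FM} R. Foley and D. McDonald. Join the shortest queue: stability and exact asymptotics. \emph{Ann. Appl. Probab.} 11, 2001.
\bibitem{FG} C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. arXiv:1201.1178.
\bibitem{FS} C. Fricker and N. Servel. Two-choice regulation in heterogeneous closed networks. arXiv:1405.5997.
\bibitem{KM} F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. \emph{J. Math. Anal. Appl.} 361, 2010.
\bibitem{Ku} T. Kurtz. \emph{Approximation of Population Processes}. SIAM, 1981.
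\bibitem{LM} M. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34, 2006.
\bibitem{Mie} J. Mierczy\'nski. Strictly cooperative systems with a first integral. \emph{SIAM J. Math. Anal.} 18, 1987.
\bibitem{Mi} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12, 2001.
\bibitem{PTW} Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{PV} A. Puhalskii and A. Vladimirov. A large deviation principle for join the shortest queue. \emph{Math. Oper. Res.} 32, 2007.
\bibitem{TP} S. Tao and J. Pender. The impact of smartphone apps on bike sharing systems. arXiv:2004.10008.
\bibitem{VDK} N. Vvedenskaya, R. Dobrushin and F. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32, 1996.
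\end{thebibliography}

\end{document}
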